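# MIN-UP/MIN-DOWN POLYTOPES VIA TWO QUEUES

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Leung and Margot proved that the alternating up and down inequalities describe the convex hull of the schedules of a machine with fixed minimum up and down times. We give a short proof, for every horizon and all positive integer minimum times. We read a rational solution of the inequalities as the fraction of a fleet of machines that is up, and we switch the machines in first-in, first-out order. One count shows that no machine is switched too soon. The proof needs no extended formulation, no total unimodularity and no strengthened induction hypothesis.

**Keywords:** unit commitment, min-up/min-down polytope, alternating inequality, integer decomposition, queue

## Introduction

We need one fact about polyhedra: a bounded set defined by finitely many rational linear inequalities is the convex hull of its vertices, and these are rational (see (Nemhauser and Wolsey, 1999)).

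Fix positive integers $T$, $L$ and $\ell$. A *schedule* is a vector $\mathbf p\in\{0,1\}^T$, where $p_t=1$ means that a machine is *up* in period $t$, and $p_t=0$ that it is *down*. A schedule is *feasible* if, for all $1\le s<t\le T$,

$$p_s=0,\quad p_{s+1}=1,\quad t-s\le L \quad\Longrightarrow\quad p_t=1, \tag{1}$$

$$p_s=1,\quad p_{s+1}=0,\quad t-s\le \ell \quad\Longrightarrow\quad p_t=0. \tag{2}$$

The *min-up/min-down polytope* $P_T(L,\ell)$ is the convex hull of the feasible schedules.

The main theorem of (Lee, Leung and Margot, 2004) says that this polytope is described by the alternating inequalities recalled below. Their proof extends a convex combination of schedules one period at a time. To ensure that enough schedules may switch, it strengthens the induction hypothesis to record the weight of the schedules last switched in each recent period, and then distinguishes cases.

Later work uses additional variables. The convex hull in the space of state and start-up variables was determined in (Malkin, 2003) and (Rajan and Takriti, 2005). (Queyranne and Wolsey, 2017) obtained more general results, and simpler proofs, from a network dual formulation in cumulative variables. This gives the shortest earlier route to the theorem that we know. One sets up the larger system, checks that its integer solutions give feasible schedules, applies total unimodularity, and shows that every solution of the alternating inequalities lifts to it.

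Our proof stays in the original variables. As in (Lee et al., 2004), we move forward in time, switch no more than is necessary, and read an alternating inequality off the peaks and valleys of the given point. The simplification is to *always switch the machines that have waited longest*. We then never have to track which machines may switch. If a machine is shut down too early, so many others were shut down ahead of it that an alternating inequality fails.

First-in, first-out dispatching is folklore. It is also known that aggregate schedules of identical machines can be split into individual ones (see (Knueven, Ostrowski and Watson, 2018), and (Baum and Trotter, 1978) for totally unimodular systems in general). Our contribution is the proof, which uses none of these results.

Section 1 contains the whole proof. Section 2 shows that the same count gives a separation formula. Section 3 puts the construction in closed form and compares it with the network approach.

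**Notation and terminology:** Intervals such as $[s,t]$ and $(s,t]$ consist of integers. We write $\mathbf e$ for the vector of ones, $\mathbf e^t$ for the $t$-th unit vector, and $z^+=\max\{z,0\}$. A *shut-down* occurs in period $t$ when a machine is up in period $t-1$ and down in period $t$.

## 1 Inequality Description

Given $k\ge0$ and indices

$$\phi(1)<\psi(1)<\phi(2)<\cdots<\psi(k)<\phi(k+1)$$

in $[1,T]$, we call

$$A(\mathbf x)=x_{\phi(1)}-\sum_{j=1}^{k}\left(x_{\psi(j)}-x_{\phi(j+1)}\right) \tag{3}$$

an *alternating sum* of *span* $\phi(k+1)-\phi(1)$. The *alternating up inequalities* and *alternating down inequalities* are, respectively,

$$A(\mathbf x)\ge0\quad\text{for every } A \text{ of span at most } L, \tag{4}$$

$$A(\mathbf x)\le1\quad\text{for every } A \text{ of span at most } \ell. \tag{5}$$

Let $Q_T(L,\ell)$ be the set of solutions of (4–5) in $\mathbb R^T$. The case $k=0$ gives $\mathbf 0\le\mathbf x\le\mathbf e$. Since $A(\mathbf e-\mathbf x)=1-A(\mathbf x)$, replacing $\mathbf x$ by $\mathbf e-\mathbf x$ and exchanging $L$ with $\ell$ exchanges (4) with (5). It also exchanges (1) with (2). We call this *complementation*.

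The first two proofs are condensed versions of arguments in (Lee et al., 2004).

**Proposition 1** $P_T(L,\ell)\subseteq Q_T(L,\ell)$.

**Proof:** Let $\mathbf p$ be feasible, and let $A$ have span at most $L$. By (1), no 1 lies between two 0's in the list $p_{\phi(1)},p_{\psi(1)},\dots,p_{\phi(k+1)}$. Hence $A(\mathbf e-\mathbf p)$ is a sum of consecutive terms of $+1,-1,+1,\dots$, and is at most 1. So $A(\mathbf p)\ge0$. Complementation gives (5). $\square$

The next statement is included for completeness and is not used later.

**Proposition 2** *Each inequality in (4–5) describes a facet of $P_T(L,\ell)$.*

**Proof:** By complementation, it suffices to treat (4). For $i$ in $[1,T]$, both $\mathbf w^i=\mathbf e^1+\dots+\mathbf e^i$ and $\mathbf e-\mathbf w^i$ are feasible. Their values under $A$ are nonnegative integers with sum 1, so one of the two points, say $\mathbf u^i$, has $A(\mathbf u^i)=0$. The vectors $\mathbf u^i-\mathbf e/2=\pm(\mathbf w^i-\mathbf e/2)$ form a basis of $\mathbb R^T$, since they generate $\mathbf e^2,\dots,\mathbf e^T$ and $\mathbf e$. Thus $\mathbf e/2,\mathbf u^1,\dots,\mathbf u^T$ are affinely independent points of $P_T(L,\ell)$, and $A$ vanishes on all but the first. $\square$

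We come to the main theorem.

**Theorem 3 (Lee, Leung and Margot)** *For all positive integers $T$, $L$ and $\ell$, we have $P_T(L,\ell)=Q_T(L,\ell)$.*

The remaining inclusion rests on one lemma.

**Lemma 4** *Let $\mathbf x\in Q_T(L,\ell)$, and let $N$ be a positive integer such that $\mathbf n=N\mathbf x$ is an integer vector. Then $\mathbf n$ is a sum of $N$ feasible schedules.*

**Proof:** Keep $N$ machines in two queues, one for the machines that are up and one for those that are down. In period 1, put $n_1$ machines in the up queue and the rest in the down queue. To pass from period $t-1$ to period $t$, move $|n_t-n_{t-1}|$ machines, in order, from the front of one queue to the back of the other, so that exactly $n_t$ are up. This is possible because $0\le n_t\le N$. The $N$ resulting schedules sum to $\mathbf n$.

Suppose that a machine violates (1): it is down in period $s$, up in period $s+1$, and down again in a period $t\le s+L$. It joined the up queue behind the $n_s$ machines that were up in period $s$, and it cannot leave before them. Therefore

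$$\text{at least } n_s+1 \text{ shut-downs occur in } (s,t]. \tag{6}$$

Now we count these shut-downs. Put $\phi(1)=s$, and let

$$[\psi(1),\phi(2)],\ \dots,\ [\psi(k),\phi(k+1)]$$

be, from left to right, the maximal subintervals of $[s,t]$ with at least two elements on which $\mathbf n$ is strictly decreasing. They are disjoint by maximality, and none contains $s$, because $n_{s+1}>n_s$. So these indices define an alternating sum $A$ of span at most $L$. There is one shut-down for each unit by which $\mathbf n$ decreases, so the number of shut-downs in $(s,t]$ is

$$\sum_{j=1}^{k}\left(n_{\psi(j)}-n_{\phi(j+1)}\right)\;=\;n_s-N A(\mathbf x)\;\le\;n_s,$$

by (3) and (4). This contradicts (6), so every machine satisfies (1).

Complementation only exchanges the names of the two queues, so every machine also satisfies (2). $\square$

**Proof: (Main Theorem)** Each vertex of $Q_T(L,\ell)$ is rational, so by Lemma 4 it is an average of feasible schedules. Hence $Q_T(L,\ell)\subseteq P_T(L,\ell)$. Proposition 1 is the reverse inclusion. $\square$

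Figure 1 shows the construction for $\mathbf x=\frac13(1,2,1,2,1,2)$. The three schedules are $110001$, $011100$ and $000111$, all feasible for $L=\ell=3$. For $L=4$, machine 2 is shut down too early, and the count produces the violated inequality $x_1-x_2+x_3-x_4+x_5\ge0$.

| period $t$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $n_t$ | 1 | 2 | 1 | 2 | 1 | 2 |
| up queue | (1) | (1, 2) | (2) | (2, 3) | (3) | (3, 1) |
| down queue | (2, 3) | (3) | (3, 1) | (1) | (1, 2) | (2) |

Figure 1: The two queues for $N=3$, each listed from front to back.

## 2 Separation

An $O(T)$ separation algorithm is given in (Lee et al., 2004). The count above yields the same bound through a formula. For $\mathbf x\in\mathbb R^T$ and $t$ in $[1,T]$, define

$$b_t=\sum_{j=2}^{t}(x_{j-1}-x_j)^+,\qquad a_t=b_t+x_t=x_1+\sum_{j=2}^{t}(x_j-x_{j-1})^+. \tag{7}$$

**Proposition 5** *For every $\mathbf x\in\mathbb R^T$, the minimum of $A(\mathbf x)$ over the alternating sums of span at most $L$ is*

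$$\min_{s\in[1,T]}\left(a_s-b_{\min\{s+L,T\}}\right).$$

**Proof:** Fix $s$, and put $t=\min\{s+L,T\}$. If $A$ has span at most $L$ and $\phi(1)=s$, then the intervals $[\psi(j),\phi(j+1)]$ are disjoint subintervals of $[s,t]$. So (3) gives

$$A(\mathbf x)\ge x_s-(b_t-b_s)=a_s-b_t.$$

Conversely, choose the indices from the maximal strictly decreasing intervals of $\mathbf x$ in $[s,t]$, as in Lemma 4. The right-hand side of (3) then equals $a_s-b_t$. It is an alternating sum of span at most $L$, after cancelling its first two terms if $\psi(1)=s$. $\square$

Thus $O(T)$ arithmetic operations and comparisons find a most violated inequality (4), if there is one. Complementation handles (5).

The condition $b_t\le a_s$ can be rewritten as $\sum_{j\in(s,t]}(x_j-x_{j-1})^+\le x_t$. For $t=s+L$, this is the turn-on inequality of (Rajan and Takriti, 2005), with each start-up variable set to $(x_j-x_{j-1})^+$.

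## 3 A circular view

The number of machines in Lemma 4 may be large, but they follow few distinct schedules.

**Proposition 6** *For $\mathbf x$ and $N$ as in Lemma 4, the two queues produce at most $T+1$ distinct schedules.*

**Proof:** Number the machines $1,\dots,N$ by reading first the up queue and then the down queue of period 1 from front to back. With numbers taken modulo $N$, the up and down queues of period $t$ are

$$(Nb_t+1,\dots,Na_t)\qquad\text{and}\qquad(Na_t+1,\dots,Nb_t+N). \tag{8}$$

Indeed, this holds for $t=1$. Starting $d$ machines adds $d$ to $Na_t$, and shutting down $d$ machines adds $d$ to $Nb_t$, the other quantity being unchanged in each case.

Place the machines in order around a circle, and cut the circle after machines $Na_t$ and $Nb_t$ for every $t$. Period 1 contributes at most two cuts, and each later period at most one new cut. By (8), machines in the same arc have the same schedule. $\square$

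By (8), the state of machine $i$ in period $t$ is

$$\lfloor a_t-i/N\rfloor-\lfloor b_t-i/N\rfloor .$$

So the queues round all of the $a_t$ and $b_t$ with a common offset. This is a standard way of rounding solutions of difference constraints (compare (Bertsimas, Teo and Vohra, 1999)).

The formula also locates what is saved relative to the network approach. In our notation, that approach treats $a_t$ and $b_t$ as new variables, nondecreasing in $t$, with $b_1=0$ and

$$b_t\le a_s\quad(0\le t-s\le L),\qquad a_t\le b_s+1\quad(0\le t-s\le\ell).$$

It then needs three facts:

1. Every integer solution gives a feasible schedule $\mathbf a-\mathbf b$.
2. The system defines an integral polytope, because its matrix is totally unimodular.
3. Every point of $Q_T(L,\ell)$ equals $\mathbf a-\mathbf b$ for some solution.

Lemma 4 keeps only the count behind the third fact. The larger system and the first two facts are replaced by observation (6), that a machine cannot leave a queue before those ahead of it. The network approach does prove more: (Queyranne and Wolsey, 2017) also treat maximum up and down times and time-varying bounds, which we do not consider.

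## Acknowledgments

The theorem and most of the notation are from (Lee et al., 2004). Our account of (Malkin, 2003) and (Queyranne and Wolsey, 2017) draws on the abstract of the latter and on the discussion in (Kalinowski, Lidén and Waterer, 2018). The outline in Section 3 is our own specialization of the cumulative-variable method to this theorem.
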